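\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}

\title{Pricing Privacy in Constant Function Market Makers:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constant function market maker (CFMM) can hide a trade by following it with
a random one, but the noise creates arbitrage. Goyal and Ramseyer characterize
when a privacy fee, set without knowing the true price, can pay for this
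arbitrage. We give a shorter proof in their model: bounded noise, no trading
fee, and risk-neutral arbitrageurs who make a bounded number of adaptive
trades. A single inequality, proved by a short induction, decides whether the
mechanism is \emph{truthful}. It shows that a fee can match the expected
arbitrage at every true price if and only if the noise is zero-mean, and that
their \emph{noise fee} is then the least truthful fee. It also corrects their
claim that no finite fee makes biased noise truthful. The claim holds for
positive mean. For negative mean it is false as stated, and we find the least
truthful fee. We recover the claim under the two conditions that their proof
uses: the fee is bounded over states, and the biased request is feasible at
arbitrarily high spot prices.
\end{abstract}

\section{Introduction}

Much of the market making in decentralized finance is done by constant
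function market makers (CFMMs). A CFMM holds a volatile asset $X$ and a
numeraire $Y$, and accepts the trades that preserve a fixed function of its
reserves. Its quote follows the outside market because an arbitrageur can do no
better than to trade once, to the outside price~\cite{AC20}.

This rigid rule also exposes traders. Someone who queries the pool before and
after a trade can work out the size of the trade~\cite{AEC21}. Goyal and
Ramseyer~\cite{GR23} address this with a \emph{noisy CFMM}. Each user chooses a
level of differential privacy, and the pool follows the user's trade with a
random trade of its own. The noise displaces the quote and so leaves a profit
for the next arbitrageur. The pool charges a \emph{privacy fee} to cover this
loss, and it must set the fee without seeing the true price.

The main theorem of~\cite{GR23} (Theorems 4.3 and 4.6 there, with Corollaries
4.4 and 4.7) says that this can be done exactly when the noise is zero-mean. It
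also identifies the least fee under which one trade to the true price remains
optimal. This is the \emph{noise fee} $\Gamma$.

\subsection{Our Contributions}

We work in the model of~\cite{GR23}. The pool quotes every positive price, the
noise is bounded, the privacy fee is paid in $Y$, and there is no other fee.
Arbitrageurs are risk-neutral and make a bounded number of adaptive trades.

Consider a request whose noise has mean $\mu$, whose fee is $\gamma$, and which
moves the spot price to $P(s)$ before the noise is added. We show
(Lemma~\ref{lem:key}) that the mechanism is truthful if and only if every
feasible request satisfies
\[
  \gamma\ \ge\ \Gamma+\mu\,\bigl(\hat p-P(s)\bigr)
  \qquad\text{for every true price }\hat p>0 .
\]
The right side is the expected arbitrage that the noise creates. It is a line
in $\hat p$ with slope $\mu$, and the theorem can be read off from it.
\begin{itemize}[leftmargin=14pt]
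\item If $\mu=0$, the line is flat, and $\Gamma$ is the least truthful fee.
This is the only case in which one fee matches the arbitrage at every true
price.
\item If $\mu>0$, the line is unbounded above, and no finite fee is truthful.
\item If $\mu<0$, the least truthful fee is $\Gamma+|\mu|P(s)$. Hence no fee
bounded over states is truthful, provided the request is feasible at
arbitrarily high spot prices.
\end{itemize}

The original proof has two separate halves. For necessity, it builds a
two-trade attack for $\mu>0$ and a three-trade attack for $\mu<0$. For
sufficiency, it rearranges a sum of price integrals along the trading path and
applies the optional stopping theorem. We replace all of this by one identity
and an induction on the number of trades. No earlier result about CFMMs is
used. We know of no proof of the theorem other than the original.

One part of the original statement cannot be proved, because it is false. The
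model lets the fee depend on the state, and $\Gamma+|\mu|P(s)$ is such a fee.
So negative-mean noise can be truthful, contrary to
\cite[Theorem 4.3 and Corollary 4.4]{GR23}; Example~\ref{ex:round} shows this
directly. We prove the negative-mean claim under the two conditions that its
original proof uses, and show that neither can be dropped. The other parts of
the theorem are proved as stated.

\subsection{Related Work}

\subsubsection{Decentralized Finance}

The mechanism, the noise fee, and the notions of truthfulness and priceability
all come from Goyal and Ramseyer~\cite{GR23}. Our argument relates to theirs as
follows.
\begin{itemize}[leftmargin=14pt]
\item The deviation we test is the one they use for $\mu>0$: a private trade
followed by a trade to the true price. We show that it is the only deviation
that needs testing, whatever the mean.
\item They also reduce the excess profit to one term per trade. Our induction
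does the work of their martingale, but it never tracks the trading path.
\end{itemize}
We measure arbitrage by the value of the reserves at the true price. This
device is standard~\cite{AC20,MMRZ22}, and Angeris and Chitra~\cite{AC20} show
that splitting an arbitrage into several trades does not help against a
noiseless pool. Checking only one-step deviations is a classical idea from
dynamic programming; see, for example, Blackwell~\cite{B65}.
Nakamura~\cite{N26} computes the cost of privacy noise in the Kyle and
Glosten--Milgrom models, where the market maker quotes a posterior mean and does
not follow a fixed curve.

\subsubsection{Prediction Markets}

Cummings, Pennock and Wortman Vaughan~\cite{CPV16} show that traders can profit
by betting against the noise in a private cost-function market. Frongillo and
Waggoner~\cite{FW18} cover this profit with a flat fee. They point out that
covering it in expectation is enough, since the fee is paid before the noise is
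drawn. Our induction rests on the same fact. The noise fee is an expected
Bregman divergence, a familiar way to express profit in such
markets~\cite{ACV13}.

\subsubsection{Differential Privacy}

Chitra, Angeris and Evans~\cite{CAE22} obtain differential privacy in CFMMs by
randomizing how a batch of trades is executed. The personalized guarantee used
in~\cite{GR23} is due to Chen et al.~\cite{CLQKJ16}.

\section{Preliminaries}

\subsection{Constant Function Market Makers (CFMMs)}

Trades keep a CFMM on one level curve of its trading function $f$. We write the
reserves on that curve as $(x,\Y(x))$ and call $x$ the \emph{state}. The
following assumption collects the properties of the curve used
in~\cite{GR23}. It does not require differentiability.

\begin{assumption}\label{ass:curve}
The function $\Y:(0,\infty)\to(0,\infty)$ is convex and strictly decreasing.
The negative of its left derivative, denoted $P$, satisfies $P(x)\to\infty$ as
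$x\to0$ and $P(x)\to0$ as $x\to\infty$.
\end{assumption}

\begin{definition}[Spot Price]
A number $p$ is a \emph{spot price} at state $x$ if
\begin{equation}\label{eq:spot}
  \Y(z)-\Y(x)+p\,(z-x)\ \ge\ 0\qquad\text{for all }z>0 .
\end{equation}
\end{definition}

By convexity, $P(x)>0$ is the largest spot price at $x$. Every $p>0$ is a spot
price at some state. Indeed, the convex function $\Y(z)+pz$ decreases near $0$
and increases for large $z$, so it has a minimizer.

A mechanism may be defined on one level curve or on many. In the latter case,
``every state'' means every state on each of these curves.

\subsection{Differential Privacy}

A user specifies a masking interval $\tau=[l,u]$ and a privacy level
$\varepsilon\in[0,\infty]$. A randomized output is
\emph{$(\tau,\varepsilon)$-private}~\cite{CLQKJ16} if replacing one trade in
$\tau$ by another changes the probability of any event by a factor of at most
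$e^{\varepsilon}$. Here the output is the next public state of the pool. This
definition is needed only for our examples.

\section{Model}

\subsection{Privacy Protection Mechanism for CFMMs}

A \emph{request} is a triple $r=(\Delta,\tau,\varepsilon)$ with
$\Delta\in\tau$. The mechanism assigns to it a noise distribution $\D_r$ with
bounded support, which does not depend on the state. At state $x$ the request
is processed as follows.
\begin{enumerate}[leftmargin=18pt]
\item The trader sells $\Delta$ units of $X$ (buys, if $\Delta<0$), which moves
the state to $s=x+\Delta$. The trader receives $\Y(x)-\Y(s)$ units of $Y$.
\item The trader pays a finite privacy fee of $\gamma$ units of $Y$, which is
kept outside the reserves. The fee may depend on the curve, the state and the
request, but not on the true price.
\item A fresh sample $\eta\sim\D_r$ is drawn. A hidden account, assumed never
to run out, trades with the pool and moves the state to $s+\eta$.
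\end{enumerate}
We write $\mu=\E\eta$. The request is \emph{feasible} at $x$ if $s>0$ and
$s+\operatorname{supp}\D_r\subset(0,\infty)$, and only feasible requests are
executed. Because the support is compact, every request is feasible at all
large $x$, and $\E\,\Y(s+\eta)$ is finite for a feasible request.

A request with $\varepsilon=\infty$ or $\tau=\{\Delta\}$ is \emph{non-private}
and has $\eta=\gamma=0$. As in~\cite{GR23}, the trading fee is zero.

\subsection{Arbitrage and Additional Arbitrage}

An external market trades any amount of $X$ at the \emph{true price}
$\hat p>0$. Choose a state $x^*$ at which $\hat p$ is a spot price, and put
\begin{equation}\label{eq:A}
  A(x)=\Y(x)-\Y(x^*)+\hat p\,(x-x^*).
\end{equation}
By~\eqref{eq:spot}, $A\ge0$. A trade from $x$ to $s$, offset on the external
market, earns
\[
  \Y(x)-\Y(s)-\hat p\,(s-x)=A(x)-A(s)
\]
before the fee. The \emph{truthful trade} is the non-private trade to $x^*$,
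and it earns $A(x)$. No sequence of non-private trades earns more, since the
profits telescope.

A \emph{strategy} is a rule for submitting requests and stopping, used by an
arbitrageur with exclusive access to the pool. It may be randomized and may
react to past noise. We require that its expected profit be defined and, as in
\cite[Appendix A]{GR23}, that its number of trades have some finite bound.

\begin{definition}[Additional Arbitrage]
The \emph{additional arbitrage} at state $x$ and true price $\hat p$ is the
supremum of the expected profit over all strategies, net of fees, minus $A(x)$.
\end{definition}

\section{Truthfulness and Priceability of the Noisy CFMM}

\begin{definition}[Truthfulness]
The mechanism is \emph{truthful} if, at every state and every true price, no
strategy has a larger expected profit than the truthful trade.
\end{definition}

Priceability is described in two ways in~\cite{GR23}. Definition 4.2 there asks
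that the fee remove the additional arbitrage. The abstract asks that the fee
match the arbitrage created by the noise. The two are not equivalent, so we
treat both.

\begin{definition}[Priceability]
The mechanism is \emph{priceable} if some fee makes the additional arbitrage
zero at every state and every true price. It is \emph{exactly priceable} if
some fee satisfies $\gamma=\E A(s+\eta)-A(s)$ for every feasible request and
every true price.
\end{definition}

The truthful trade is always available. So a mechanism is priceable if and only
if some fee makes it truthful.

\begin{definition}[Noise Fee]
The \emph{noise fee} of a feasible request is
\[
  \Gamma=\E\bigl[\Y(s+\eta)-\Y(s)+\eta P(s)\bigr].
\]
\end{definition}

This is the quantity $\E\int_{s+\eta}^{s}(P(a)-P(s))\,da$ of
\cite[Definition 4.5]{GR23}, with the integral evaluated. By~\eqref{eq:spot},
$\Gamma\ge0$. Our results on truthfulness and priceability all follow from the
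next lemma.

\begin{lemma}\label{lem:key}
The mechanism is truthful if and only if, at every state, every feasible
request satisfies
\begin{equation}\label{eq:star}
  \gamma\ \ge\ \Gamma+\mu\,\bigl(\hat p-P(s)\bigr)
  \qquad\text{for all }\hat p>0 .\tag{$\star$}
\end{equation}
\end{lemma}

\begin{proof}
Fix $\hat p$. By~\eqref{eq:A} and the definition of $\Gamma$,
\begin{equation}\label{eq:line}
  \E A(s+\eta)-A(s)
  =\E\,\Y(s+\eta)-\Y(s)+\mu\hat p
  =\Gamma+\mu\,\bigl(\hat p-P(s)\bigr).
\end{equation}
Submitting the request at $x$ and then making the truthful trade has expected
profit
\begin{equation}\label{eq:dev}
  A(x)-A(s)-\gamma+\E A(s+\eta).
\end{equation}
By~\eqref{eq:line}, this is at most $A(x)$ exactly when the inequality
in~\eqref{eq:star} holds. So~\eqref{eq:star} is necessary.

Now assume~\eqref{eq:star}. We show by induction on $n$ that, from any state
$x$, a strategy with at most $n$ trades earns at most $A(x)$ in expectation.
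Stopping at once earns $0\le A(x)$, which covers $n=0$. Otherwise, condition on
the first request. Given its noise $\eta$, what remains is a strategy with at
most $n-1$ trades from $s+\eta$, and it earns at most $A(s+\eta)$ in
expectation. Averaging over $\eta$ bounds the total by~\eqref{eq:dev}, and
hence by $A(x)$.
\end{proof}

We begin with the obstructions to truthfulness.

\begin{theorem}\label{thm:biased}
Let $r$ be a request whose noise has mean $\mu\neq0$.
\begin{enumerate}[label=(\alph*),leftmargin=22pt]
\item If $\mu>0$, no finite fee makes the mechanism truthful.
\item If $\mu<0$, a truthful mechanism charges $\gamma\ge|\mu|P(s)$ wherever
$r$ is feasible. In particular, the mechanism is not truthful if the fee for
$r$ is bounded over states and $r$ is feasible at states with arbitrarily large
$P(s)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\Gamma\ge0$, condition~\eqref{eq:star} gives
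$\gamma\ge\mu(\hat p-P(s))$ for all $\hat p>0$. Let $\hat p\to\infty$ for (a),
and let $\hat p\to0$ for (b).
\end{proof}

\noindent\emph{Discussion.}
For $\mu<0$, the proof of \cite[Theorem 4.3]{GR23} holds $\gamma$ fixed while
it raises $P(s)$, and it passes to a larger level curve to keep the noise
feasible. These two steps are the two hypotheses in (b). The second holds for
every request when $f$ is homogeneous and all level curves are allowed, because
scaling the pool by $\lambda$ turns $P(s)$ into $P(s/\lambda)$. The first is a
real restriction: the model allows the fee to vary with the state, as $\Gamma$
does. Example~\ref{ex:round} shows that the first hypothesis cannot be dropped,
and Appendix~\ref{app:flat} does the same for the second.

\medskip
We turn to the fees that work.

\begin{theorem}\label{thm:fee}
Suppose that every request has $\mu\le0$. The mechanism is truthful if and only
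if, at every state, every feasible request satisfies
\[
  \gamma\ \ge\ \Gamma+|\mu|P(s)=\E\,\Y(s+\eta)-\Y(s).
\]
In particular, if the noise is always zero-mean, the noise fee $\Gamma$ makes
the mechanism truthful and is the least fee that does so.
\end{theorem}

\begin{proof}
For $\mu\le0$, the supremum over $\hat p>0$ of the right side
of~\eqref{eq:star} is $\Gamma-\mu P(s)$.
\end{proof}

This least fee depends only on the curve, the state $s$ and the noise
distribution, so it has the form required in \cite[Definition 4.2]{GR23}.

\begin{corollary}\label{cor:price}
The following are equivalent:
\begin{enumerate}[label=(\roman*),leftmargin=26pt]
\item every request has zero-mean noise;
\item the mechanism is exactly priceable;
\item the noise fee makes the mechanism truthful.
\end{enumerate}
The mechanism is priceable if and only if every request has $\mu\le0$.
\end{corollary}

\begin{proof}
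The right side of~\eqref{eq:line} is independent of $\hat p$ if and only if
$\mu=0$, so (i) and (ii) are equivalent. For $\gamma=\Gamma$,
condition~\eqref{eq:star} reads $0\ge\mu(\hat p-P(s))$. The last factor takes
both signs, so (i) and (iii) are equivalent. The final claim combines
Theorems~\ref{thm:biased}(a) and~\ref{thm:fee}.
\end{proof}

This completes the proof of the main theorem, in its corrected form. The next
two subsections are not needed for it.

\subsection{Choice of Noise Trade Distributions}

The following negative-mean mechanism is truthful, and this can be checked
without any of the results above.

\begin{example}[Rounding Down]\label{ex:round}
Take any curve satisfying Assumption~\ref{ass:curve}. For a private request
with $\tau=[l,u]$, set
\[
  \eta=l-\Delta,\qquad \gamma=\Y(x+l)-\Y(x+\Delta).
\]
The next state is $x+l$ for every $\Delta\in\tau$, so it is $(\tau,0)$-private.
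The mean of the noise is negative whenever $\Delta>l$.

Net of the fee, the trader receives $\Y(x)-\Y(x+l)$ and leaves the pool at
$x+l$. A non-private trade of size $l$ has the same effect, and it costs
$\Delta-l\ge0$ fewer units of $X$. So every strategy is weakly dominated by one
that makes only non-private trades. The mechanism is therefore truthful and has
zero additional arbitrage, although its noise is biased and its fee is finite.
\end{example}

Zero-mean noise remains the natural choice. By~\eqref{eq:line}, the least
truthful fee for $\mu<0$ exceeds the expected arbitrage by $|\mu|\hat p$, and
the user bears this excess.

\subsection{Relation Between Privacy Fee and Liquidity}

Call $L(z)=1/|P'(z)|$ the \emph{liquidity} at state $z$. Goyal and Ramseyer
observe that the fee is roughly inversely proportional to the liquidity
\cite[Proposition 4.10]{GR23}. For smooth curves this has an exact form.

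\begin{proposition}
Consider a feasible request with $\mu=0$, and let $I$ be the smallest interval
containing $s+\operatorname{supp}\D_r$. If $P$ is continuously differentiable
with $P'<0$ on $I$, then $\Gamma=\operatorname{Var}(\eta)/(2L(\xi))$ for some
$\xi\in I$.
\end{proposition}

\begin{proof}
We have $s\in I$ because $\mu=0$. By Taylor's theorem,
$\Y(s+\eta)-\Y(s)+\eta P(s)$ lies between $\frac12\eta^2\min_I|P'|$ and
$\frac12\eta^2\max_I|P'|$. Take expectations and apply the intermediate value
theorem.
\end{proof}

\section{Conclusions}

In the model of Goyal and Ramseyer, truthfulness can be tested one request at a
time, and the arbitrage that a request creates is affine in the true price. The
slope is the mean of the noise. A zero mean is what allows a fee to match the
arbitrage, while a nonpositive mean is enough for a fee to deter it. We have
not considered trading fees, risk-averse arbitrageurs, or strategies with no
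bound on their number of trades.

\appendix
\section{A Flat Privacy Fee on the Constant Product CFMM}\label{app:flat}

We show that Theorem~\ref{thm:biased}(b) needs its hypothesis on feasibility at
high spot prices. Take the single curve $\Y(x)=1/x$. For a private request with
$\tau=[l,u]$, let $\eta=l-\Delta-Z$, where $Z$ has density $2(1-z)$ on $[0,1]$.
The next state is $x+l-Z$, so it is $(\tau,0)$-private, and
$\mu\le-\frac13$. Feasibility means that $x+l>1$, and therefore
\[
  \E\,\Y(s+\eta)-\Y(s)\ \le\ \E\,\frac{1}{x+l-Z}\ \le\ \E\,\frac{1}{1-Z}=2 .
\]
By Theorem~\ref{thm:fee}, a flat fee of $2$ on private requests makes this
mechanism truthful.

Allowing all level curves does not remove the need for the hypothesis. Let
$f(x,y)=xy$ where $xy\le1$, and $f(x,y)=1+y-1/x$ where $xy\ge1$. This function
is continuous, non-decreasing and quasi-concave. Its level curves are
$\Y(x)=K/x$ for $0<K\le1$ and $\Y(x)=K-1+1/x$ for $K\ge1$, and they all satisfy
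Assumption~\ref{ass:curve}. On each of them
$\Y(s+\eta)-\Y(s)\le1/(s+\eta)$, so the same flat fee is truthful.

\end{document}
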